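# The VLDC String Kernel Is Equivalent to Edit Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VLDC kernel of Narisawa et al. counts the variable-length-don't-care patterns that match both of two strings. We prove that its normalized value is $\exp(-\Theta(k))$, where $k$ is the edit distance of the strings. The constants depend neither on the lengths nor on the alphabet. For two families of pattern weights we determine exactly when this equivalence holds. As consequences, we approximate the normalized kernel to inverse polynomial precision in near-linear time, and describe the sets that it separates with a large margin. We also show that approximating the unnormalized kernel, or the number of distinct common subsequences, needs essentially quadratic time under the Strong Exponential Time Hypothesis.

## 1 Introduction

There are two common ways to measure the similarity of strings in machine learning. One counts shared features, such as substrings or subsequences [2–4], and automatically gives a positive definite kernel. The other aligns the strings, as the edit distance $\mathrm{ed}(s,t)$ does. The function $\exp(-\gamma\,\mathrm{ed}(s,t))$ is not positive definite in general [5], and this has led to kernels that sum over alignments [6, 7].

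Narisawa, Bannai, Hatano, Inenaga and Takeda [1] introduced a kernel $K$ of the first kind. Its features are the *VLDC patterns*, such as $\star aab\star aba\star$, in which $\star$ stands for an arbitrary string. They computed $K$ in $O(n^5)$ time and classified texts with its normalization $\overline K$. They asked how the cost could be lowered, and what the kernel is able to classify.

In this paper we determine what this kernel measures. For all strings $s,t$ over any alphabet,

$$16^{-\mathrm{ed}(s,t)}\;\le\;\overline K(s,t)\;\le\;\exp(-\mathrm{ed}(s,t)/5000). \tag{1}$$

Thus $-\log\overline K$ is the edit distance up to a constant factor, although $K$ has no parameters and its definition mentions no alignment. We have not optimized the constants.

The phenomenon has a sharp boundary. Give weight $\alpha$ to each character that follows a wildcard and weight $\beta$ to every other character. Then the equivalence holds on all strings if and only if $\alpha+\beta>1$. The kernel that counts distinct common subsequences [3, 4] lies exactly on this boundary, and it is equivalent to edit distance precisely when runs of equal characters have bounded length. For the weighted VLDC kernel of [1], the threshold is $\lambda=2$.

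Inequality (1) bears on both questions of [1]. It lets us compute $\overline K$ to additive error $\epsilon$ with $O(n\log^3(n/\epsilon))$ operations. It also shows that two sets can be separated with margin $\gamma$ only if one of them is covered by $2/\gamma^2$ edit balls of radius $O(\log(2/\gamma))$. We complement the algorithm with a conditional quadratic lower bound for relative error. This bound also shows that the quadratic algorithms of [3, 4] are essentially optimal.

The closest earlier work is McCauley's locality-sensitive hash [9], which builds on the random walk of Chakraborty, Goldenberg and Koucký [8]. Up to a truncation error, its collision probability at distance $k$ lies between $p^k$ and $(3p)^k$, for a parameter $p\le1/3$. So the existence of *some* positive definite kernel with bounds like (1) is implicit in [9]. From [8, 9] we take the idea of passing over common prefixes for free and paying at each mismatch. Their walks are designed to have independent steps. Here we must analyze the uniform distribution on the patterns of a string, whose steps are unbounded and depend on the whole remaining string. In coding theory, Pham, Goyal and Kiah [10] determined asymptotically the largest number of common subsequences at a given distance, for a fixed number of deletions. Inequality (1) instead gives two-sided bounds for every individual pair, over patterns of all lengths.

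## 2 Preliminaries

### 2.1 VLDC Patterns

Let $\Sigma$ be an alphabet and $\varepsilon$ the empty string. We write $s[i,j]$ for the substring of $s$ from position $i$ to position $j$.

We identify the pattern $\star w_1\star\cdots\star w_j\star$ with the sequence $(w_1,\dots,w_j)$ of its nonempty *blocks*. The case $j=0$ is the pattern $\star$. Concatenation of sequences is written $p\cdot q$. A pattern *matches* $s$ if its blocks occur in $s$ in order and without overlaps. Let $P(s)$ be the set of patterns that match $s$.

**Definition 1.** For $p\in P(s)$, let $\mathrm{end}_s(p)$ be the length of the shortest prefix of $s$ that $p$ matches, and let $s/p$ be the remaining suffix. We call $p$ *tight* for $s$ if $s/p=\varepsilon$.

Matching can be done greedily:

$$p\cdot q\in P(s)\iff p\in P(s)\text{ and }q\in P(s/p). \tag{2}$$

### 2.2 Kernels and Edit Distance

**Definition 2.** Let $\alpha>0$ and $\beta\ge0$. The weight of $p=(w_1,\dots,w_j)$ is $\mathrm{wt}(p)=\prod_i\alpha\beta^{|w_i|-1}$, where $0^0=1$. We put

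$$K_{\alpha,\beta}(s,t)=\sum_{p\in P(s)\cap P(t)}\mathrm{wt}(p).$$

We write $N(s)=K_{\alpha,\beta}(s,s)$, and $T(s)$ for the total weight of the tight patterns of $s$.

The VLDC kernel is $K=K_{1,1}$. The *subsequence kernel* $K_{1,0}$ counts distinct common subsequences. A bar denotes normalization, so that $\overline K_{\alpha,\beta}(s,t)=K_{\alpha,\beta}(s,t)/\sqrt{N(s)N(t)}$.

The edit distance $\mathrm{ed}(s,t)$ is the least number of insertions, deletions and substitutions that turn $s$ into $t$. If it equals $k$, we can write

$$s=u_0a_1u_1\cdots a_ku_k,\qquad t=u_0b_1u_1\cdots b_ku_k,\qquad a_i,b_i\in\Sigma\cup\{\varepsilon\}. \tag{3}$$

**Definition 3.** A kernel is *equivalent to edit distance* on $\mathcal L\subseteq\Sigma^*$ if there are constants $C,c>0$ such that, for all $s,t\in\mathcal L$, its normalized value lies between $e^{-C\,\mathrm{ed}(s,t)}$ and $e^{-c\,\mathrm{ed}(s,t)}$.

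## 3 VLDC Kernels and Edit Distance

### 3.1 Counting Patterns

Put $\rho=\alpha+\beta$ and $\kappa=1+\beta/\alpha$.

**Lemma 1.**

(a) $N(xy)\le\kappa N(x)N(y)$.

(b) If $u_0,\dots,u_k$ occur in order and without overlaps in both $s$ and $t$, then $K_{\alpha,\beta}(s,t)\ge T(u_0)\cdots T(u_{k-1})N(u_k)$.

*Proof.* (a) Every pattern of $xy$ arises from some $p\in P(x)$ and $q\in P(y)$, either as $p\cdot q$ or by merging the last block of $p$ with the first block of $q$. Merging multiplies the weight by $\beta/\alpha$.

(b) Let $p_i$ be tight for $u_i$ when $i<k$, and let $p_k\in P(u_k)$. Then $p_0\cdots p_k$ matches both strings. By (2), $p_0$ is its longest initial sequence of blocks that lies in $P(u_0)$. Repeating this argument recovers every $p_i$, so different choices give different patterns. □

**Definition 4.** Let $r>1$. A string is *$r$-growing* if $N(v)\ge rN(v')$ whenever $v$ is a nonempty substring and $v'$ is $v$ without its first or its last character.

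Substrings of $r$-growing strings are $r$-growing. Since $T(ua)=N(ua)-N(u)$ for $a\in\Sigma$, and $T(\varepsilon)=N(\varepsilon)=1$, every $r$-growing string $u$ satisfies

$$T(u)\ge\tau N(u),\qquad\text{where }\tau=1-1/r. \tag{4}$$

**Lemma 2.**

(a) $T(s)\ge\alpha\rho^{|s|-1}$ for every $s\neq\varepsilon$.

(b) If $\rho>1$, all strings are $r$-growing for some $r=r(\alpha,\beta)>1$. For $\alpha=\beta=1$ we may take $r=2$.

(c) For $(\alpha,\beta)=(1,0)$, a string whose runs of equal characters have length at most $m$ is $(1+\frac1{2m+2})$-growing.

*Proof.* Let $p$ be tight for $s\ne\varepsilon$, and let $a\in\Sigma$. We can add $a$ to $p$ as a new block, or append it to the last block. Both results match $sa$. Neither matches $s$, since then $p$ would match a proper prefix of $s$. All the resulting patterns are distinct, so $T(sa)\ge\rho T(s)$. Together with $T(a)=\alpha$, this proves (a).

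For (b) and (c), reversal symmetry lets us consider only the last character. Let $|v|=n+1$ and $T_i=T(v[1,i])$, with $T_0=1$. Then $N(v')=\sum_{i=0}^nT_i$ and $N(v)=N(v')+T_{n+1}$. If $\rho>1$, then

$$N(v')\le T_{n+1}\Big(\alpha^{-1}\rho^{-n}+\sum_{j=1}^n\rho^{-j}\Big).$$

The last factor is bounded, and it equals $1$ when $\alpha=\beta=1$. This proves (b).

In case (c) the sequence $T_i$ is nondecreasing. If $a\neq b$ and $p$ is tight for $x$ or for $xb$, then $p\cdot(a)$ is tight for $xba$. So $T(xba)\ge T(xb)+T(x)\ge2T(x)$. Any $m+1$ consecutive characters contain two different adjacent ones, and hence $T_{i+m+1}\ge2T_i$. Summing gives $N(v')\le(2m+2)T_{n+1}$. □

### 3.2 The Equivalence

The main theorem says that the equivalence holds for all pairs as soon as it holds for pairs that differ by one character at an end.

**Theorem 1.** Let $\mathcal L\subseteq\Sigma^*$ be closed under taking substrings. Then $K_{\alpha,\beta}$ is equivalent to edit distance on $\mathcal L$ if and only if there is an $r>1$ such that all strings of $\mathcal L$ are $r$-growing. The constants depend only on $\alpha$, $\beta$ and $r$.

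*Proof.* We omit the subscripts of $K_{\alpha,\beta}$. For $v,v'$ as in Definition 4 we have $\overline K(v,v')=\sqrt{N(v')/N(v)}$. So equivalence implies growth with $r=e^{2c}$.

Conversely, let $s$ and $t$ be $r$-growing, and let $k=\mathrm{ed}(s,t)$. Lemma 1 and (4), applied to (3), give

$$K(s,t)\ge\tau^k\prod_iN(u_i),\qquad N(s),N(t)\le\big(\kappa^2(1+\alpha)\big)^k\prod_iN(u_i). \tag{5}$$

This proves the lower bound $\overline K(s,t)\ge\big(\tau/(\kappa^2(1+\alpha))\big)^k$.

We prove $\overline K(s,t)\le e^{-ck}$ by induction on $|s|+|t|$, for a constant $0<c\le\frac12\ln r$ chosen in Step 4. If $s$ is a prefix of $t$, then $\overline K(s,t)=\sqrt{N(s)/N(t)}\le r^{-k/2}$, and the symmetric case is the same. So assume that

$$s=us',\qquad t=ut',$$

where $s'$ begins with $a$, $t'$ begins with $b$, and $a\ne b$.

*Step 1: a recurrence.* Call $h=(w_1,\dots,w_j)$ a *head* if $h\notin P(u)$ but $(w_1,\dots,w_{j-1})\in P(u)$. Every pattern outside $P(u)$ begins with exactly one head. To the patterns in $P(u)$ we assign a formal head $\bot$, and we put $s/\bot=t/\bot=\varepsilon$.

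Draw $p\in P(s)$ with probability $\mathrm{wt}(p)/N(s)$, and let $\nu_s$ be the distribution of its head. By (2),

$$\nu_s(\bot)=\frac{N(u)}{N(s)},\qquad\nu_s(h)=\frac{\mathrm{wt}(h)N(s/h)}{N(s)}\quad\text{for heads }h\in P(s).$$

Define $\nu_t$ likewise. Grouping the common patterns by their heads gives

$$\overline K(s,t)=\sum_h\sqrt{\nu_s(h)\nu_t(h)}\;\overline K(s/h,t/h). \tag{6}$$

Here $h$ ranges over the heads, including $\bot$, with $\nu_s(h)\nu_t(h)>0$.

Let $o_s(h)=|s'|-|s/h|\ge1$ be the *overshoot* of $h$ in $s$, and define $o_t(h)$ likewise. Aligning the two copies of $u$ with each other shows that

$$k\le\max\{o_s(h),o_t(h)\}+\mathrm{ed}(s/h,t/h). \tag{7}$$

*Step 2: the overshoot has an exponential tail.* Write $s=uvy$ with $|v|=\ell\ge1$. A head $h\ne\bot$ with overshoot $\ell$ is tight for $uv$. So $h=p\cdot(w)$, where $p\in P(u)$ and $w$ is matched as a suffix of $uv$.

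For each $j\le\ell$, such heads with $|w|=j$ have total weight at most $N(u)\alpha\beta^{j-1}$. If $|w|>\ell$, then $w=w'v$ and $p\cdot(w')\in P(u)$, so these heads have total weight at most $N(u)\beta^\ell$. By Lemma 1(b) and (4), $N(s)\ge\tau N(u)T(v)N(y)$. Allowing also for $\bot$ when $y=\varepsilon$, we obtain

$$\nu_s(o_s=\ell)\le\frac{1+\beta^\ell+\alpha\sum_{j=1}^\ell\beta^{j-1}}{\tau T(v)}.$$

We have $T(v)\ge\tau r^\ell$ by (4), and $T(v)\ge\alpha\rho^{\ell-1}$ by Lemma 2(a). Hence $\nu_s(o_s=\ell)\le f(\ell)$, where

$$f(\ell)=\begin{cases}(2+\alpha\ell)\,\tau^{-2}r^{-\ell}&\text{if }\beta<1,\\[2pt](2+\alpha\ell)\,\dfrac{\rho}{\tau\alpha}\,(\beta/\rho)^\ell&\text{if }\beta\ge1.\end{cases}$$

In both cases $f$ decays exponentially and does not depend on the strings. The same bound holds for $t$.

*Step 3: the two head distributions differ.* Let $H_a$ and $H_b$ consist of the heads $p\cdot(a)$ and $p\cdot(b)$, respectively, with $p$ tight for $u$. Write $s=uay$. By Lemma 1(a) and (4),

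$$\nu_s(H_a)=\frac{\alpha T(u)N(y)}{N(s)}\ge\delta,\qquad\text{where }\delta=\frac{\alpha\tau}{\kappa^2(1+\alpha)}.$$

If $h\in H_b$ matches $s$, then $s/h$ is a proper suffix of $y$, because $b\ne a$. Hence $\nu_s(H_b)\le\nu_s(H_a)/r$. Symmetrically, $\nu_t(H_b)\ge\delta$ and $\nu_t(H_a)\le\nu_t(H_b)/r$. Therefore the numbers

$$\Delta_a=\sqrt{\nu_s(H_a)}-\sqrt{\nu_t(H_a)},\qquad\Delta_b=\sqrt{\nu_t(H_b)}-\sqrt{\nu_s(H_b)}$$

satisfy $\Delta_a+\Delta_b\ge2\sqrt\delta\,(1-r^{-1/2})$. Summing over all heads, and using the Euclidean triangle inequality on $H_a$ and on $H_b$, we get

$$1-\sum_h\sqrt{\nu_s(h)\nu_t(h)}=\frac12\sum_h\Big(\sqrt{\nu_s(h)}-\sqrt{\nu_t(h)}\Big)^2\ge\frac{\Delta_a^2+\Delta_b^2}2\ge\eta, \tag{8}$$

where $\eta=\delta(1-r^{-1/2})^2>0$.

*Step 4: the induction.* Let $M(c)=\sum_{\ell\ge1}f(\ell)(e^{c\ell}-1)^2$. Since $f$ decays exponentially, $M(c)\to0$ as $c\to0$. Choose $c$ so that $2\sqrt{M(c)}\le\eta$. This choice depends only on $\alpha$, $\beta$ and $r$.

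The strings $s/h$ and $t/h$ are proper suffixes of $s$ and $t$, so the induction hypothesis applies to them. By (6) and (7),

$$
\begin{aligned}
e^{ck}\,\overline K(s,t)&\le\sum_h\sqrt{\nu_s(h)\nu_t(h)}\;e^{c\max\{o_s(h),o_t(h)\}}\\
&\le\sum_h\sqrt{\nu_s(h)\nu_t(h)}\,\Big(1+(e^{c\,o_s(h)}-1)+(e^{c\,o_t(h)}-1)\Big)\\
&\le(1-\eta)+2\sqrt{M(c)}\;\le\;1.
\end{aligned}
$$

The last line uses (8) for the first term, and the Cauchy–Schwarz inequality with Step 2 for the other two. □

**Theorem 2.**

(a) The VLDC kernel satisfies (1) for all strings $s,t$.

(b) $K_{\alpha,\beta}$ is equivalent to edit distance on $\Sigma^*$ if and only if $\alpha+\beta>1$.

(c) The subsequence kernel is equivalent to edit distance on a substring-closed set if and only if the runs of equal characters in that set have bounded length.

*Proof.* (a) We have $r=\kappa=2$ and $\tau=1/2$, so (5) gives the lower bound $16^{-k}$. Further, $\delta=1/16$, $\eta>0.0053$ and $f(\ell)=4(\ell+2)2^{-\ell}$. For $c=1/5000$, the inequality $e^x-1\le xe^x$ gives

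$$M(c)\le c^2\sum_{\ell\ge1}4\ell^2(\ell+2)(e^{2c}/2)^\ell<153\,c^2.$$

Thus $2\sqrt{M(c)}<25c<\eta$.

In (b) and (c), sufficiency follows from Lemma 2 and Theorem 1. For necessity, note that $N(a^n)=1+\alpha\sum_{j=0}^{n-1}\rho^j$. If $\rho\le1$, then $\overline K_{\alpha,\beta}(a^n,a^{n+1})\to1$. □

From now on $\alpha=\beta=1$, unless stated otherwise. Lemmas 1 and 2 then give

$$T(x)\ge\tfrac12N(x),\qquad\tfrac12N(x)N(y)\le N(xy)\le2N(x)N(y). \tag{9}$$

### 3.3 The Weighted VLDC Kernel

For $\lambda>1$, the weighted kernel $K'$ of [1] gives a common pattern $(w_1,\dots,w_j)$ the weight $\sum_i\lambda^{|w_i|}$. Equivalently, it counts common patterns with one marked block $w$, each with weight $\lambda^{|w|}$.

**Theorem 3.** Let $s,t$ be nonempty strings, and let $k=\mathrm{ed}(s,t)$.

(a) For every $\lambda>1$, $\overline{K'}(s,t)=O(e^{-k/10000})$.

(b) If $\lambda\le2$ and $s,t$ share a character, then $\overline{K'}(s,t)\ge2^{-O(k)}$.

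(c) If $\lambda>2$, then $\overline{K'}(a^{2n},a^nba^n)\to0$ for $a\ne b$, although these strings are at distance $1$.

*Proof.* For a factorization $s=xwy$ with $w\ne\varepsilon$, put $z_s(|x|,|w|)=N(x)\lambda^{|w|}N(y)$. Let $Z(s)$ be the sum of these numbers. Every marked pattern of $s$ has the form $p\cdot(w)\cdot q$ with $p\in P(x)$ and $q\in P(y)$, for some factorization. If $p$ is required to be tight for $x$, no marked pattern is counted twice. So

$$Z(s)/2\le K'(s,s)\le Z(s). \tag{10}$$

(a) We have $K'(s,t)\le\sum K(x,x')\lambda^{|w|}K(y,y')$, summed over all factorizations $s=xwy$ and $t=x'wy'$. Put $i=|x|$, $j=|x'|$ and $c=1/5000$. The sum $\mathrm{ed}(x,x')+\mathrm{ed}(y,y')$ is at least $k$ and at least $|i-j|$. By (1), each term is at most

$$e^{-c(k+|i-j|)/2}\sqrt{z_s(i,|w|)\,z_t(j,|w|)}.$$

Apply Cauchy–Schwarz for each fixed value of $i-j$, and sum the geometric series. This gives $K'(s,t)=O(e^{-ck/2})\sqrt{Z(s)Z(t)}$, and (10) finishes the proof.

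(b) We may assume $k\ge1$. Use the factorization (3). If all $u_i$ are empty, then $|s|,|t|\le k$ and $K'(s,t)\ge1$, so the claim follows from (9) and (10). Assume that some $u_i$ is nonempty.

Let $g(w)=\lambda^{|w|}/N(w)$. All strings are $2$-growing and $\lambda\le2$, so extending $w$ at either end does not increase $g(w)$. Let $\Gamma(s)$ be the sum of $g$ over all occurrences of nonempty substrings in $s$. By (9) and (10), $K'(s,s)=\Theta(N(s)\Gamma(s))$.

Let $i$ maximize $\Gamma(u_i)$. Factorization (3) cuts $s$ into at most $2k+1$ nonempty pieces, each with $\Gamma\le\Gamma(u_i)$. An occurrence that starts in a piece $U$ and ends in a later piece $V$ is determined by a nonempty suffix $v$ of $U$ and a nonempty prefix $v'$ of $V$. Those with $|v'|\le|v|$ contribute at most $\sum_v|v|g(v)$. This is at most $\Gamma(U)$, since each nonempty prefix of $v$ has $g$-value at least $g(v)$. Symmetrically, the others contribute at most $\Gamma(V)$. Hence $\Gamma(s)\le(2k+1)^2\Gamma(u_i)$, and likewise for $t$.

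Now concatenate tight patterns of $u_0,\dots,u_{i-1}$, a marked pattern of $u_i$, and patterns of $u_{i+1},\dots,u_k$ that are tight when read from right to left. The result can be parsed from both ends as in Lemma 1(b). Therefore

$$K'(s,t)\ge2^{-k}K'(u_i,u_i)\prod_{j\ne i}N(u_j)=\Omega\Big(2^{-k}\,\Gamma(u_i)\prod_jN(u_j)\Big).$$

With the bounds on $N(s)$ and $N(t)$ in (5), this gives $\overline{K'}(s,t)=\Omega(16^{-k}(2k+1)^{-2})$.

(c) Common blocks have length at most $n$, and $N(a^j)=2^j$. So $K'(a^{2n},a^nba^n)\le2n^2(2\lambda)^n$. Both diagonal values are at least $\lambda^{2n}$. □

## 4 Algorithms to Approximate VLDC Kernels

In this section $n=\max\{|s|,|t|\}\ge2$.

### 4.1 A Near-Linear Algorithm

**Theorem 4.** Let $0<\epsilon<1$. A deterministic algorithm computes $\overline K(s,t)$ to additive error $\epsilon$ with $O(n\log^3(n/\epsilon))$ operations on numbers of $O(\log(n/\epsilon))$ bits. Both $K(s,t)$ and $\overline K(s,t)$ can be computed to relative error $\epsilon$ with $O(n(k+\log(n/\epsilon))^3)$ such operations, where $k=\mathrm{ed}(s,t)$.

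*Proof.* The *trajectory* of a common pattern is the sequence of pairs $(i,j)=(\mathrm{end}_s(p),\mathrm{end}_t(p))$, where $p$ runs over its initial sequences of blocks. For an integer $B\ge1$, call the pattern *narrow* if $|i-j|\le B$ throughout and $i$ grows by at most $B$ in each step. Let $K_B(s,t)$ count the narrow patterns. With $c=1/5000$, we claim that

$$0\le K(s,t)-K_B(s,t)\le\theta\sqrt{N(s)N(t)},\qquad\text{where }\theta=4n^2e^{-cB}. \tag{11}$$

First fix $(i,j)$ with $|i-j|>B$. Write $s=xy$ and $t=x'y'$ with $|x|=i$ and $|x'|=j$. At most $K(x,x')K(y,y')$ common patterns visit $(i,j)$. Since $\mathrm{ed}(x,x')>B$, (1) and (9) bound this number by $2e^{-cB}\sqrt{N(s)N(t)}$. At most $n^2$ such pairs can be visited.

Next write $s=xvy$ with $|v|=\ell$. At most $T(x)\,\ell\,N(y)$ patterns cross exactly $v$ in one step, while $N(s)\ge T(x)2^{\ell-1}N(y)$. So at most $n(B+2)2^{1-B}N(s)$ common patterns have a step longer than $B$. Their number is also at most $N(t)$. The geometric mean of these two bounds is at most $2ne^{-cB}\sqrt{N(s)N(t)}$. This proves (11).

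To compute $K_B$, let $G(i,j)$ count the narrow patterns whose trajectory ends at $(i,j)$. Then $G(0,0)=1$, $K_B(s,t)=\sum G(i,j)$, and for the other pairs with $|i'-j'|\le B$,

$$G(i',j')=\sum_{0<i'-i\le B,\;\,j<j',\;\,|i-j|\le B}G(i,j)\,m(i,j,i',j').$$

Here $m(i,j,i',j')$ counts the strings whose first occurrences after position $i$ in $s$ and after position $j$ in $t$ end at $i'$ and $j'$.

Let $\mathrm{rep}(v)$ be the length of the longest suffix of $v$ that also occurs in $v$ without its last character. Let $\mathrm{suf}(i',j')$ be the length of the longest common suffix of $s[1,i']$ and $t[1,j']$, capped at $B$. Then $m(i,j,i',j')$ is the number of integers $\ell$ with

$$\max\{\mathrm{rep}(s[i+1,i']),\ \mathrm{rep}(t[j+1,j'])\}<\ell\le\min\{i'-i,\ j'-j,\ \mathrm{suf}(i',j')\}.$$

Only substrings of length at most $3B$ appear here. So $O(nB)$ values of rep and suf are needed, and each takes $O(B^2)$ character comparisons. The recurrence has $O(nB)$ states with $O(B^2)$ terms each. The total cost is $O(nB^3)$.

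By (11), also applied to $(s,s)$ and $(t,t)$, the quotient $K_B(s,t)/\sqrt{K_B(s,s)K_B(t,t)}$ lies between $\overline K(s,t)-\theta$ and $\overline K(s,t)/(1-\theta)$ when $\theta<1$. For additive error, take the least $B$ with $\theta\le\epsilon/4$. For relative error, first compute $k$ in $O(n(k+1))$ time [11], and take the least $B$ with $\theta\le16^{-k}\epsilon/4$. This suffices by (1).

We may cap $B$ at $n$, since $K_n=K$. The recurrence then performs polynomially many additions and multiplications of nonnegative numbers, and is linear in $G$. Hence floating-point numbers of $O(\log(n/\epsilon))$ bits keep the relative rounding error below $\epsilon/4$. □

### 4.2 A Quadratic Lower Bound

The dependence on $k$ in Theorem 4 is unlikely to be removable. In the *Orthogonal Vectors* problem we are given $a_1,\dots,a_m,b_1,\dots,b_m\in\{0,1\}^d$, with $d=\lceil\log^2m\rceil$, and ask whether $a_i\cdot b_j=0$ for some $i,j$. The Strong Exponential Time Hypothesis (SETH) implies that this cannot be decided in $O(m^{2-\epsilon})$ time for any $\epsilon>0$ [12].

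The gadgets below follow the reductions to longest common subsequence in [13, 14]. For counting we need an additional property: few distinct common subsequences are nearly longest.

**Lemma 3.** From such vectors we can construct, in $O(md)$ time, strings $x,y$ over a fixed alphabet and an integer $\Lambda<|x|$ with the following properties, where $R=(|x|+1)^{16d+6}$.

(a) If some pair is orthogonal, then $x$ and $y$ have a common subsequence of length $\Lambda+1$ in which adjacent characters differ.

(b) Otherwise no common subsequence is longer than $\Lambda$, and at most $R^{D+1}$ distinct ones have length $\Lambda-D$.

*Proof.* Encode a vector $a$ coordinatewise by $0\mapsto01\diamond$ and $1\mapsto0\diamond$. Encode a vector $b$ by $0\mapsto0\diamond$ and $1\mapsto1\diamond$. The second code is a subsequence of the first exactly when $a\cdot b=0$. Let $A(a)$ and $B(b)$ be these codes, each followed by a copy of itself over three new characters. Their longest common subsequence has length $4d$ if $a\cdot b=0$, and at most $4d-2$ otherwise.

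Put $W=16d$. Let $F$, $G$ and the *separator* $J$ be alternating strings of lengths $4d-1$, $6d$ and $4W$, each over its own two new characters. With $a_{m+i}=a_i$, define the gadgets $X_i=G\,A(a_i)\,F$ and $Y_j=G\,F\,B(b_j)$, and let

$$x=JX_1JX_2\cdots JX_{2m}J,\qquad y=J^{2m}\,Y_1JY_2\cdots JY_m\,J^{2m}.$$

Note that $|X_i|\le W$. Put $g=|GF|=10d-1$ and $\Lambda=(2m+1)4W+mg$.

(a) Pair $Y_1,\dots,Y_m$ with $m$ consecutive gadgets of $x$ so that two orthogonal vectors are paired. Take $G\,B(b_j)$ from that pair, $GF$ from the other pairs, and all separators of $x$.

(b) A common subsequence of $X_i$ and $Y_j$ cannot use both $F$ and $A(a_i)$. So it either equals $GF$ or has length at most $g-1$.

Fix an embedding of a common subsequence $u$ in $x$ and $y$, and let $z$ be the number of unused separator characters of $x$. Join $X_i$ to $Y_j$ if a character of one is matched to a character of the other. Call a component of this graph *perfect* if it is a single edge that matches $GF$. Let $v$ be the number of $Y_j$ outside perfect components.

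Consider a component with $f\ge1$ gadgets of $x$ and $h\ge1$ gadgets of $y$. No separator character is used between two gadgets of $x$ that have a common neighbor. By connectivity, each of the $f$ gadgets except the last is followed by a wholly unused separator. Summing over such components gives $\sum(f-1)\le z/(4W)$.

An imperfect component matches at most $h(g-1)+2W(f-1)$ characters. For $f=h=1$ this was shown above. For $f=1<h$ it follows from $W\le2(g-1)$, and for $f\ge2$ from $fW\le2W(f-1)$. Consequently

$$|u|\le(2m+1)4W-z+mg-v+z/2=\Lambda-z/2-v.$$

Thus $|u|=\Lambda-D$ with $D\ge z/2+v\ge0$. The string $u$ is determined by three pieces of data.

1. The unused separator positions of $x$. There are at most $2D$.
2. The used positions of $x$ in imperfect components. They lie in at most $v+z/(4W)\le D$ gadgets, so there are at most $WD$.
3. The set of $i$ such that $X_i$ is in a perfect component. If $Y_j$ and $Y_{j+1}$ are both in perfect components, their partners are consecutive unless a separator character between the partners is unused. So this set is a union of at most $1+v+z\le2D+1$ intervals.

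The number of possibilities is at most $(|x|+1)^{2D+WD+2(2D+1)}\le R^{D+1}$. □

**Theorem 5.** Assume SETH, and let $0\le\delta<1/2$ and $\epsilon>0$. Over a fixed alphabet, neither the VLDC kernel nor the subsequence kernel can be approximated within a factor $2^{n^\delta}$ in $O(n^{2-2\delta-\epsilon})$ time. In particular, a factor $2$ cannot be achieved in $O(n^{2-\epsilon})$ time.

*Proof.* Take $x,y$ from Lemma 3, and let $L$ be an integer. For the VLDC kernel, put $V_a=a^L$ for each character $a$. For the subsequence kernel, let $V_a$ be an alternating string of length $L$ over two characters private to $a$, and consider only patterns whose blocks have length one. In both cases $Q=N(V_a)$ is independent of $a$. It equals $2^L$ in the first case and satisfies $Q_L=Q_{L-1}+Q_{L-2}+1$ in the second, so $Q\ge(3/2)^L$.

Obtain $s$ from $x$ by $a\mapsto V_a\triangleleft$, and $t$ from $y$ by $a\mapsto V_a\triangleright$, where $\triangleleft$ and $\triangleright$ are distinct new characters. Let $\mathcal K$ be the kernel value of $s$ and $t$.

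In case (a) of Lemma 3, let $u$ be the subsequence given there. Concatenate patterns of $V_{u[1]},V_{u[2]},\dots$, each with at least one block. Adjacent characters of $u$ differ, so the results are distinct. Hence $\mathcal K\ge(Q-1)^{\Lambda+1}$.

For an upper bound, note that every block of a common pattern is a substring of some $V_a$. Greedy matching puts a block into the current copy of $V_a$ if it still fits there, and otherwise into the next copy of the required type. This splits the pattern as $p_1\cdots p_{|u|}$ with $p_i\in P(V_{u[i]})$, for some string $u$. The split and $u$ depend only on the pattern, so they are the same in $s$ and $t$. Thus $u$ is a common subsequence of $x$ and $y$. In case (b) it follows that $\mathcal K\le\sum_{D\ge0}R^{D+1}Q^{\Lambda-D}$.

Suppose that $Q\ge R^4$. Then $\mathcal K\ge Q^{\Lambda+1}/2$ in case (a), and $\mathcal K\le2Q^{\Lambda+1/4}$ in case (b). An approximation within a factor $Q^{1/4}$ distinguishes the cases by comparison with $Q^{\Lambda+5/8}$. This threshold is needed only up to a constant factor, so floating-point numbers of $O(\log n)$ bits suffice.

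We have $n=O(mdL)$ and $\log R=\mathrm{polylog}\,m$. So some $L=m^{\delta/(1-\delta)}\,\mathrm{polylog}\,m$ gives $Q^{1/4}\ge\max\{R,2^{n^\delta}\}$. Then $n=m^{1/(1-\delta)+o(1)}$, and $n+n^{2-2\delta-\epsilon}\le m^{2-\Omega(1)}$. The assumed algorithm would therefore contradict SETH. □

## 5 Classification Ability

Let $\phi(x)$ be the unit feature vector of $x$, so that $\overline K(x,y)=\phi(x)\cdot\phi(y)$. Two nonempty sets $S^+,S^-\subseteq\Sigma^*$ are *separated with margin* $\gamma>0$ if, for some $w$ with $\|w\|\le1$ and some real $b$, the function $w\cdot\phi(x)+b$ is at least $\gamma$ on $S^+$ and at most $-\gamma$ on $S^-$. Balls are taken in edit distance.

**Theorem 6.**

(a) If $S^+$ and $S^-$ are separated with margin $\gamma$, then one of them is covered by at most $2/\gamma^2$ balls of radius $5000\ln(2/\gamma^2)$ centered at its own elements.

(b) Conversely, suppose that $S^+$ is covered by $m$ balls of radius $R$, and that every string of $S^-$ has distance at least $5000\ln(2m\cdot16^R)$ from all their centers. Then the sets are separated with margin $16^{-R}/(4m)$.

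*Proof.* (a) By symmetry assume $b\le0$, so that $w\cdot\phi(x)\ge\gamma$ on $S^+$. Let $x_1,\dots,x_m\in S^+$ have pairwise distances greater than the stated radius. By (1),

$$m^2\gamma^2\le\Big\|\sum_i\phi(x_i)\Big\|^2\le m+m^2\gamma^2/2.$$

Thus $m\le2/\gamma^2$, and a maximal such family gives the cover.

(b) Let $w$ be the average of the feature vectors of the centers. By (1), $w\cdot\phi(x)$ is at least $16^{-R}/m$ on $S^+$ and at most $16^{-R}/(2m)$ on $S^-$. Put the threshold halfway between. □

**Corollary 1.** Fix $\Sigma$ and $\delta>0$. If $S^+,S^-\subseteq\Sigma^n$ both have at least $2^{\delta n}$ elements, then every separating margin is $2^{-\Omega(n)}$.

*Proof.* A ball of integer radius $R\le n$ centered in $\Sigma^n$ contains at most $\binom nR^2|\Sigma|^R$ strings of length $n$. If $\gamma\ge2^{-\xi n}$, the cover in Theorem 6(a) therefore contains $2^{O(\xi\log(1/\xi)n)}$ such strings. This is less than $2^{\delta n}$ for a small constant $\xi$ and large $n$. □

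By Theorem 3(a), Theorem 6(a) and Corollary 1 also hold for $\overline{K'}$, with other constants. The corollary applies to the motivating example of [1], where a text is positive if $\star aab\star aba\star$ matches it. That concept is a single feature of the kernel, and yet its margin is exponentially small.

## 6 Conclusions and Future Work

We showed that the normalized VLDC kernel decays exponentially in the edit distance, with matching bounds up to constants in the exponent. We found the exact thresholds $\alpha+\beta=1$ and $\lambda=2$ for its weighted versions. The equivalence gives a near-linear algorithm for the normalized kernel, and it shows that a classifier with a large margin can only select strings close to a few prototypes.

This agrees with the experiments in [1]. There the accuracy of $K$ equals the share of the majority class on three of the four data sets, and the length restricted kernel performs best. Our constant $5000$, however, is too large to prove anything about messages as short as theirs. Finding the best constants in (1) is an open problem. It also remains to describe the geometry of the length restricted and wildcard restricted kernels, and the languages that $K$ separates when no margin is required.
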